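# On the complexity of linear optimization over the efficient set with a prescribed constraint or criterion matrix

Claude

*Autonomous unpublished manuscript*

We determine which matrices make linear optimization over the efficient set hard. To each rational $m\times n$ constraint matrix $A$ of rank $n$ we assign an integer $\rho(A)$. The problem can be solved in $m^{4\rho(A)}$ times polynomial time. Conversely, for every such matrix, a suitable right-hand side and suitable objectives encode 3-SAT with $\Omega(\rho(A))$ variables and clauses. This reduction is nonuniform; a uniform one encodes $\Omega(\rho(A)^{1/4})$. Under the nonuniform exponential time hypothesis, the best exponent is thus determined for every matrix up to a factor $O(\log m)$, apart from polynomial factors in the running time. Assuming FPT $\ne$ W[1], we also characterize the recursively enumerable classes of criterion matrices for which the problem is polynomial.

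*multiobjective programming; bilevel programming; computational complexity*

## 1. Introduction

Let $A$ be an $m\times n$ matrix and $C$ a $k\times n$ matrix, and consider

$$\max\ Cx\quad\text{s.t.}\quad x\in P=\{x\in R^n\mid Ax\le b\}. \tag{1.1}$$

The efficient set $E(P,C)$ consists of those $\bar x\in P$ for which $x\in P$ and $Cx\ge C\bar x$ imply $Cx=C\bar x$. It is a union of faces of $P$. Our subject is the problem [2]

$$\max\ d^Tx\quad\text{s.t.}\quad x\in E(P,C). \tag{1.2}$$

Fülöp [8] proved that (1.2) is equivalent to the linear bilevel problem

$$\max\ {d^1}^Tx^1+{d^2}^Tx^2,\quad\text{where } x^2 \text{ solves} \tag{1.3}$$

$$\max_{x^2}\ c^Tx^2\quad\text{s.t.}\quad A_1x^1+A_2x^2\le b. \tag{1.4}$$

Here $x^1\in R^{n_1}$ belongs to the leader and $x^2\in R^{n_2}$ to the follower. In its simplest form, his observation is that the bilevel feasible points are the efficient points for the criteria

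$$x^1,\qquad -\mathbf 1^Tx^1,\qquad c^Tx^2, \tag{1.5}$$

where $\mathbf 1$ is the vector of ones. He concluded that (1.2) is NP-hard.

Later work has treated particular structures. Van Rossum and Dollevoet [12] obtain NP-hardness of (1.2) from bipartite matchings, whose constraint matrices are totally unimodular. Sugishita and Carvalho [15] prove that the bilevel problem is NP-hard for $n_1=1$. For fixed $n_2$ it is polynomial [5], while Buchheim and Duer [3] show that it is W[P]-complete with $n_2$ as parameter. In each of these hardness proofs, the reduction chooses the matrices. In an application, however, the model dictates $A$ or $C$. It is therefore natural to ask whether some class of matrices does for (1.2) what total unimodularity does for integer programming. We answer this question for both matrices.

Sections 2 and 3 deal with a prescribed constraint matrix of rank $n$, with $b$, $C$ and $d$ free. In Section 2 we introduce a parameter $\rho(A)$, which measures how far $A$ is from a system of one-sided bounds. We show that (1.2) can be solved in $m^{4\rho(A)}$ times polynomial time.

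Section 3 contains the main result, Theorem 3.1. *Every* matrix $A$ encodes 3-SAT with $\Omega(\rho(A))$ variables and clauses, given advice of polynomial size that depends only on $A$. Without advice it encodes $\Omega(\rho(A)^{1/4})$. After a linear change of variables, the hard instances have the criteria (1.5), so they are bilevel problems over the same polyhedra. Consequently, (1.2) is NP-hard on every efficiently constructible class of matrices that admits exponentially many vertices. Under the nonuniform exponential time hypothesis, we also obtain an exact description of the quasi-polynomial classes and of the subexponential classes.

Section 4 deals with a prescribed criterion matrix. We show that the special form of (1.5) is not needed: any matrix will do if its rank and the dimension of its cone $\{u\mid Cu\ge0\}$ are large enough and this cone is not a subspace. Apart from trivial cases, a recursively enumerable class of criterion matrices is polynomial exactly when that dimension is bounded, provided FPT $\ne$ W[1].

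The reduction of Section 3 chooses $b$. We do not classify the problem for a prescribed polyhedron.

All input data are rational, and $\langle A\rangle$ denotes encoding length. We use freely the polynomial bounds on the encoding length of basic solutions [14, Chapter 10]. Numbers chosen "small enough" or "large enough" are obtained from these bounds. They have polynomial encoding length and can be computed in polynomial time.

## 2. A structural parameter of the constraint matrix

In Sections 2 and 3, $A$ has rank $n$ and rows $a_1^T,\dots,a_m^T$. We identify a row with its index and write $s_i(x)=b_i-a_i^Tx$ for its slack. A *ray* is the set of positive multiples of a nonzero vector.

Let $\rho(A)$ be **the least dimension of a subspace $V\subseteq R^n$ such that the nonzero images of $a_1,\dots,a_m$ in $R^n/V$ lie on at most $n$ rays.**

Clearly $\rho(A)\le\min\{n,m-n\}$. The parameter can be small even when both of these numbers are large. For example, if each constraint bounds one variable from above by an affine function of $x_1,\dots,x_v$, then $\rho(A)\le v$. On the other hand, if every variable has both a lower and an upper bound, then at least $2(n-\dim V)$ rays remain modulo any $V$, so $\rho(A)\ge n/2$.

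Let $\nu(A)$ be the largest number of vertices of $\{x\mid Ax\le b\}$ over all $b$.

**Proposition 2.1:** *We have $\nu(A)\le m^{4\rho(A)}$.*

**Proof:** Let $V$ attain $v=\rho(A)$. Scale the rows so that rows on the same ray have equal images. For two such rows, $s_i-s_j$ depends only on the orthogonal projection of $x$ onto $V$. The nonconstant functions of this kind cut $V$ into at most $\bigl(\binom m2+1\bigr)^v\le m^{2v}$ open cells. For each cell and each ray, designate a row on that ray whose slack is smallest throughout the closure of the cell.

Let $x$ be a vertex, and take a cell whose closure contains its projection. The active rows span $R^n$, so they meet $n-v$ linearly independent rays. The designated rows of these rays are active as well. Together with $v$ further active rows, they determine $x$. There are at most $m^{2v}$ choices for the cell, at most $\binom nv\le m^v$ for the rays, and at most $m^v$ for the further rows. ∎

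**Corollary 2.1:** *An instance of (1.2) of encoding length $L$ can be solved in time $m^{4\rho(A)}L^{O(1)}$.*

**Proof:** Suppose $P\ne\emptyset$, and increase $b$ by a lexicographic perturbation. The new polyhedron is simple and has at most $\nu(A)$ vertices, so pivoting lists its vertices and unbounded edges within the stated time. Removing the perturbation gives a list of points and half-lines of $P$. This list contains every vertex and unbounded edge of $P$, as one sees by maximizing a linear function that exposes it.

Efficiency of a point, or of an interior point of a half-line, is tested by one linear program [6]. Since $E(P,C)$ is a union of faces, (1.2) is unbounded exactly when $d^Tx$ increases along an efficient half-line of the list. Otherwise the best efficient vertex is optimal, and the problem is infeasible if there is none. ∎

We next show that a large value of $\rho(A)$ forces one of two configurations.

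A *chain of length $h$* consists of a subspace $V_0$ spanned by rows, together with sets of rows $X_1,\dots,X_h$. Putting $V_j=V_{j-1}+\operatorname{span}X_j$, we require that $X_j$ is minimally dependent modulo $V_{j-1}$, and that two coefficients of this dependence have the same sign.

An *$(r,t)$-block* is a set $Z$ of $n+r$ rows of rank $n$ with the following property. Let the rows of the $r\times(n+r)$ matrix $G$ form a basis of the linear relations among $Z$. Thus its columns $g_i$ satisfy

$$\sum_{i\in Z}g_ia_i^T=0. \tag{2.1}$$

We require that the columns of $G$ contain $t$ disjoint bases of $R^r$.

**Proposition 2.2:** *Given positive integers $h,r,t$, one can find, in time polynomial in $\langle A\rangle,h,r,t$, a chain of length $h$, an $(r,t)$-block, or a subspace showing that $\rho(A)<(t+1)(r+h)$.*

**Proof:** Choose a basis $I_0$ among the rows, and write $a_j=\sum_{i\in I_0}B_{ji}a_i$ for $j\notin I_0$. We maintain a set $N$ of rows outside $I_0$ and disjoint sets $Y_1,\dots,Y_t\subseteq I_0$ such that each submatrix $B_{N,Y_l}$ is square and nonsingular. Initially all these sets are empty. Let $Y=\bigcup_lY_l$.

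For $j\notin I_0\cup N$ and $l\le t$, subtract from row $j$ of $B$ the combination of the rows in $N$ that makes it vanish on $Y_l$. Suppose that each of these $t$ residuals has at least $t$ nonzero entries outside $Y$. Then we can choose distinct indices $i_1,\dots,i_t\notin Y$ such that the $l$-th residual is nonzero at $i_l$. Add $j$ to $N$ and $i_l$ to $Y_l$. The submatrices remain nonsingular. If $|N|$ reaches $r$, then $I_0\cup N$ is an $(r,t)$-block.

Otherwise the process stops with $|N|<r$. Let $V_0$ be spanned by the rows in $N\cup Y$, so that $\dim V_0<(t+1)r$. Every row outside $I_0\cup N$ has a residual with fewer than $t$ nonzero entries outside $Y$. Hence, modulo $V_0$, every row outside $I_0$ is a combination of fewer than $t$ rows of $I_0$.

Suppose $V_{j-1}$ has been constructed, and some row has a nonzero image modulo $V_{j-1}$ that is not on the ray of any row of $I_0$. This row and fewer than $t$ rows of $I_0$ form a minimally dependent set $X_j$ modulo $V_{j-1}$. Either $|X_j|\ge3$, or $X_j$ consists of two rows on opposite rays. In both cases two coefficients have the same sign. The chain is thus extended, and the dimension grows by less than $t$.

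If the chain stops before reaching length $h$, then modulo the last subspace all nonzero images lie on the rays of the $n$ rows of $I_0$. That subspace has dimension less than $(t+1)(r+h)$. ∎

## 3. A reformulation of satisfiability over a given constraint matrix

An *$\ell$-formula* is a conjunction of at most $\ell$ clauses in $\ell$ Boolean variables, each clause having at most three literals on distinct variables. We first isolate what is needed to encode such formulas. We then obtain it from chains and from blocks.

An *$\ell$-selector* for $A$ consists of:

- a set $I$ of $n$ independent rows, and a vector $b$ with $b_i=0$ for $i\in I$ and $b_i>0$ for $i\notin I$;
- disjoint *groups* $U_1,\dots,U_p\subseteq I$, where $p\ge\ell$ and each $U_j$ with $j\le\ell$ is split into two parts $U_j^0,U_j^1$;
- a vector $f$ and a number $\theta$.

Put

$$U=\bigcup_jU_j,\qquad F=\{x\in P\mid s_i(x)=0\text{ for }i\in I\setminus U\},\qquad S(x)=\{i\in U\mid s_i(x)>0\}.$$

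For $\sigma\in\{0,1\}^\ell$, a *$\sigma$-transversal* is a subset of $U$ with exactly one element in each group, this element lying in $U_j^{\sigma_j}$ for $j\le\ell$. We require that $f^Tx$ is bounded above on $F$, and that the following hold.

**(S1)** If $x\in F$ and $f^Tx\ge\theta$, then $|S(x)|\ge p$.

**(S2)** For each $\sigma$, there is an $x\in F$ with $f^Tx\ge\theta$ such that $S(x)$ is a $\sigma$-transversal.

**Proposition 3.1:** *Let an $\ell$-selector have groups of size at most $w$, where $n\ge4pw^3$. From it one can compute in polynomial time a vector $d$ and, for each $\ell$-formula $\varphi$, a matrix $C$ such that*

$$\varphi\text{ is satisfiable}\iff d^Tx\ge\theta\text{ for some }x\in E(P,C). \tag{3.1}$$

*In suitable linear coordinates, the criteria have the form (1.5).*

**Proof:** Let

$$d^Tx=f^Tx-\Lambda\sum_{i\in I\setminus U}s_i(x).$$

By duality, $f$ is a combination of the $a_i$ whose coefficients are nonnegative outside $I\setminus U$. For $\Lambda$ large enough, $d$ is therefore a nonnegative combination, and $d^Tx$ is bounded above on $P$. We also take $\Lambda$ so large that $d^Tx<\theta$ at all vertices outside $F$.

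We declare certain subsets of $U$ *forbidden*. First, every pair within a group is forbidden. Second, associate with a literal on variable $j$ the part $U_j^0$ or $U_j^1$ whose superscript makes the literal false. For each clause, forbid every set obtained by taking one element from each of its associated parts. A subset of $U$ with at least $p$ elements then contains no forbidden set exactly when it is a $\sigma$-transversal for a satisfying assignment $\sigma$.

There are at most $pw^2+\ell w^3$ forbidden sets. Since $n\ge4pw^3$, we can choose distinct *auxiliary* rows in $I\setminus U$: a row $\alpha(H)$ for each forbidden set $H$, and a row $\alpha(i)$ for each $i\in U$.

The slacks of the rows in $I$ are linear coordinates on $R^n$. Let the follower's variables be the auxiliary slacks. Let the leader's variables be

$$\varepsilon s_i+s_{\alpha(i)}+\sum_{H\ni i}s_{\alpha(H)},\qquad i\in U, \tag{3.2}$$

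together with the slacks of the non-auxiliary rows of $I\setminus U$. For $\varepsilon>0$ this is an invertible change of coordinates. The follower maximizes $\sum_Hs_{\alpha(H)}$. Define $C$ by (1.5). A point is then efficient exactly when the follower cannot improve on it.

Suppose that $x\in F$ and $S(x)$ contains no forbidden set. Each forbidden set $H$ has an element $i$ for which (3.2) is zero at $x$. Hence $s_{\alpha(H)}=0$ at every point of $P$ with the same leader's variables, and $x$ is efficient. Together with (S2), this proves the forward implication of (3.1).

Suppose next that $x$ is a vertex of $F$ and $S(x)$ contains a forbidden set $H$. Put $\mu=\min_{i\in H}s_i(x)>0$, and define $x'$ by

$$s_{\alpha(H)}(x')=\varepsilon\mu,\qquad s_{\alpha(i)}(x')=\begin{cases}\varepsilon(s_i(x)-\mu),&i\in H,\\ \varepsilon s_i(x),&i\in U\setminus H,\end{cases}$$

with all other slacks in $I$ equal to zero. The constraints in $I$ hold at $x'$. The other constraints are strict at the origin, so they hold at $x'$ if $\varepsilon$ is small enough. One value of $\varepsilon$ serves for all vertices $x$. The point $x'$ has the same leader's variables as $x$ and a larger follower's objective. Thus $x$ is not efficient.

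Finally, let an efficient point satisfy $d^Tx\ge\theta$. Its smallest face is efficient and has a vertex satisfying the same inequality. This vertex lies in $F$. Its set $S(x)$ contains no forbidden set and, by (S1), has at least $p$ elements. Therefore $\varphi$ is satisfiable. ∎

A chain gives a selector whose face $F$ is nearly a cube.

**Proposition 3.2:** *From a chain of length $2\ell$ one can construct in polynomial time an $\ell$-selector with $\ell$ groups of size two.*

**Proof:** Let $i_j,i_j'\in X_j$ have coefficients of the same sign. A row basis of $V_0$ and the sets $X_j\setminus\{i_j'\}$ are together independent. Extend them to a basis $I$, which contains none of the $i_j'$. Put $U_j^0=\{i_{2j-1}\}$ and $U_j^1=\{i_{2j}\}$.

On the subspace where the slacks in $I\setminus U$ vanish, the dependence of $X_j$ gives

$$a_{i_j'}^Tx=\beta_js_{i_j}+\sum_{l<j}\beta_{jl}s_{i_l},\qquad\beta_j>0.$$

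Set $b_{i_j'}=\beta_j\Lambda^j$ and $\tau_j=s_{i_j}/\Lambda^j$. Constraint $i_j'$ becomes

$$\tau_j+\sum_{l<j}\frac{\beta_{jl}}{\beta_j}\Lambda^{l-j}\tau_l\le1. \tag{3.3}$$

Let $\eta=1/(2\ell)$. Take $\Lambda$ so large that the absolute values of the coefficients in the sum add up to at most $\eta/2$. By induction, (3.3) and $\tau\ge0$ imply $\tau_j\le1+\eta$. Also, every $\tau\in[0,1-\eta]^{2\ell}$ satisfies (3.3). Choose the remaining right-hand sides positive and so large that this box lies in $F$.

Let $f^Tx=\sum_j\tau_j$ and $\theta=\ell-\frac12$. Condition (S1) follows from $(\ell-1)(1+\eta)<\theta$. For (S2), put $\tau_j=1-\eta$ on the required transversal and zero elsewhere. ∎

For a block we use a different argument, based on a point lying in many cones. Let rational vectors $g_i\in R^r$, $i\in Y$, form $t$ disjoint bases. Call $y\in R^r$ *generic* if it is not in the span of fewer than $r$ of them. A basis among them *covers* $y$ if its cone contains $y$.

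Part (a) below is related to Bárány's theorem on points in many simplices [1]. The scaling in the proof is an approximate form of Forster's [7], obtained by reweighting as in [4].

**Proposition 3.3:**

*(a) If $t=10^4$, some generic $y$ of polynomial encoding length is covered by at least $(4e)^r$ bases.*

*(b) If $t=16r^2+1$, one can find in polynomial time a generic $y$ and $2r+1$ disjoint bases covering it.*

**Proof:** Positive scaling of the vectors affects neither statement. Put $Q=\sum_ig_ig_i^T$. While some $i$ has $g_i^TQ^{-1}g_i>4/t$, halve $g_i$ and update $Q$. Each step multiplies $\det Q$ by $1-\frac34g_i^TQ^{-1}g_i\le e^{-3/t}$.

After $N$ steps, one of the $t$ given bases has received at most $N/t$ halvings. By the Cauchy–Binet formula, $\det Q\ge4^{-N/t}\Delta^2$, where $\Delta$ is the least absolute determinant of the original $t$ bases. Since $e^3>4$, the process ends after polynomially many steps. At that point

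$$g_i^TQ^{-1}g_i\le4/t\qquad\text{for all }i\in Y. \tag{3.4}$$

(a) Apply $Q^{-1/2}$. The matrix $G_Y$ with columns $g_i$ now has orthonormal rows, and $\|g_i\|^2\le4/t$. Summing over all bases $B\subseteq Y$, we have $\sum_B(\det G_B)^2=1$. Hadamard's inequality gives $|\det G_B|\le(4/t)^{r/2}$. Hence

$$\sum_B|\det G_B|\ge(t/4)^{r/2}.$$

The left side is the total volume of the parallelepipeds $G_B[0,1]^r$. All of them lie in the ball of radius $\sqrt r$, whose volume is at most $(2\pi e)^{r/2}$. Therefore a set of points of positive measure lies in at least $(t/(8\pi e))^{r/2}\ge(4e)^r$ of them. Choose a generic point of this set.

Return to the original coordinates. The covering bases are the same throughout an open cell of the arrangement of hyperplanes spanned by the $g_i$. Every such cell contains a point of polynomial encoding length.

(b) Let $y_0=\sum_ig_i$. We claim that $y_0$ is interior to the cone of $\{g_i\mid i\notin X\}$ whenever $|X|<t/8$. Otherwise there is a $u\ne0$ such that the numbers $\gamma_i=u^Tg_i$ satisfy $\gamma_i\ge0$ outside $X$ and $\sum_i\gamma_i\le0$. Normalize so that $\sum_i\gamma_i^2=1$. By (3.4), $|\gamma_i|\le2/\sqrt t$. Thus

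$$\frac{\sqrt t}{2}\le\sum_i|\gamma_i|\le2\sum_{\gamma_i<0}|\gamma_i|\le\frac{4|X|}{\sqrt t},$$

which contradicts $|X|<t/8$.

For $\eta>0$ small enough, $y=y_0+(\eta,\eta^2,\dots,\eta^r)^T$ is generic and remains in all these cones. Repeatedly find a basic nonnegative representation of $y$ by unused vectors. Each uses exactly $r$ vectors. Since $2r^2<t/8$, this can be done $2r+1$ times. ∎

We need two classical results. The *Sauer–Shelah lemma* [13] says that a family of more than $\sum_{i<\ell}\binom Ni$ subsets of an $N$-set shatters some $\ell$-set; that is, its members meet that set in all $2^\ell$ possible ways. The *colourful Carathéodory theorem* [1] says that a point lying in the cone of each of $r$ subsets of $R^r$ lies in a cone generated by one element from each.

**Proposition 3.4:**

*(a) If $A$ has a $(20\ell,10^4)$-block, it has an $\ell$-selector of polynomial encoding length with at most $20\ell$ groups, each of size at most $2\cdot10^5$.*

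*(b) From an $(\ell,16\ell^2+1)$-block one can construct in polynomial time an $\ell$-selector with $\ell$ groups of size $2\ell$.*

**Proof:** Write $(r,t)$ for the parameters of the block $Z$, and let $Y\subseteq Z$ be the union of its $t$ bases. In both cases we first find a generic $y$, a basis $J\subseteq Y$ covering $y$, a subset $K\subseteq J$, and $p=r-|K|$ groups in $Y\setminus J$, such that

$$\text{for each }\sigma\text{ there is a }\sigma\text{-transversal }S\text{ for which }K\cup S\text{ covers }y. \tag{3.5}$$

In case (b), use the $2\ell+1$ bases of Proposition 3.3(b) as $J$ and the parts $U_j^0,U_j^1$, and put $K=\emptyset$. The colourful Carathéodory theorem gives (3.5).

In case (a), take $y$ from Proposition 3.3(a) and any covering basis $J$. At least $(2e)^r$ covering bases meet $J$ in one and the same set $K$. Their parts outside $J$ are distinct sets of size $p=r-|K|\ge1$.

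Let $w=\lceil tr/p\rceil$. Pad $Y\setminus J$ with dummy elements to size $pw$, and divide it at random into $p$ groups of size $w$. A given $p$-set meets every group with probability

$$w^p\Big/\binom{pw}{p}\ge\frac{p!}{p^p}\ge e^{-r}.$$

So for some division, at least $2^r$ of our sets have one element in each group. Discard the dummy elements. Since

$$\sum_{i<\ell}\binom{tr}{i}\le(20et)^\ell<2^{20\ell}=2^r,$$

these sets shatter some $\{i_1,\dots,i_\ell\}$. Its elements lie in different groups, because one of the sets contains them all. Number the groups so that $i_j\in U_j$, and put $U_j^1=\{i_j\}$ and $U_j^0=U_j\setminus\{i_j\}$. This gives (3.5). It also gives $p\ge\ell$, and hence $w\le20t$.

We now construct the selector in both cases. As $G_J$ is nonsingular, no nonzero relation among $Z$ vanishes on $J$. Thus $I=Z\setminus J$ consists of $n$ independent rows. Put $b_I=0$ and $b_J=G_J^{-1}y$, which is positive because $y$ is generic. By (2.1), the slack vectors on $Z$ are exactly the solutions of

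$$\sum_{i\in Z}g_is_i=y. \tag{3.6}$$

Choose the right-hand sides outside $Z$ positive and so large that every basic nonnegative solution of (3.6) gives a point of $P$. Let

$$f=\sum_{i\in J\setminus K}a_i,\qquad\theta=\sum_{i\in J\setminus K}b_i.$$

Then $f^Tx\le\theta$ on $P$, with equality exactly when the slacks in $J\setminus K$ vanish.

If $x\in F$ attains equality, (3.6) represents $y$ by the vectors indexed by $K\cup S(x)$. Since $y$ is generic, $|S(x)|\ge r-|K|=p$. This is (S1). Condition (S2) follows from (3.5). ∎

We can now prove the main result. Put $\gamma=10^{18}$; no attempt is made to optimize this constant.

**Theorem 3.1:** *Let $A$ be any rational $m\times n$ matrix of rank $n$, and let $\ell\ge1$.*

*(a) If $\rho(A)\ge\gamma\ell$, there are $b,d,\theta$ and an advice string, of total length polynomial in $\langle A\rangle$ and depending only on $A$ and $\ell$, with the following property. Given these data and an $\ell$-formula $\varphi$, one can compute in polynomial time a matrix $C$ satisfying (3.1).*

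*(b) If $\rho(A)\ge54\ell^4$, such data exist and can themselves be computed from $A$ and $\ell$ in polynomial time.*

*In both cases, an invertible linear change of variables turns the resulting problem (1.2) into a bilevel problem (1.3)-(1.4).*

**Proof:** (a) Apply Proposition 2.2 with $h=2\ell$, $r=20\ell$ and $t=10^4$. Its third outcome is excluded. Proposition 3.2 or 3.4(a) gives a selector with

$$4pw^3\le80\ell\,(2\cdot10^5)^3\le\gamma\ell\le\rho(A)\le n.$$

Proposition 3.1 applies, with the selector as advice.

(b) Take $h=2\ell$, $r=\ell$ and $t=16\ell^2+1$. The third outcome is excluded because $(t+1)(r+h)\le54\ell^3$. Proposition 3.2 or 3.4(b) gives in polynomial time a selector with $4pw^3\le32\ell^4\le n$. Apply Proposition 3.1 again. ∎

**Corollary 3.1:** *For every rational $m\times n$ matrix $A$ of rank $n$,*

$$2^{\lfloor\rho(A)/\gamma\rfloor}\le\nu(A)\le m^{4\rho(A)}.$$

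**Proof:** The upper bound is Proposition 2.1. If $\ell=\lfloor\rho(A)/\gamma\rfloor\ge1$, take an $\ell$-selector. The smallest face containing a point given by (S2) has a vertex with $f^Tx\ge\theta$. By (S1), this vertex has the same set $S(x)$. Different assignments $\sigma$ therefore give different vertices. ∎

**Corollary 3.2:** *Let $\mathcal A$ be a class of rational matrices of full column rank. Suppose that, in time polynomial in $N$, one can produce a member with $\rho(A)\ge N$. Then (1.2) restricted to $A\in\mathcal A$ is NP-hard. The same holds if one can produce a member with $\nu(A)\ge2^N$.*

**Proof:** The first statement follows from Theorem 3.1(b). For the second, note that $\rho(A)\ge N/(4\log_2m)$ and that $m$ is polynomial in $N$. ∎

For the finer classification we use the following nonuniform form of the exponential time hypothesis [10].

**(H)** There is a $\delta>0$ such that, for all sufficiently large $\ell$, no Boolean circuit of size at most $2^{\delta\ell}$ decides satisfiability of $\ell$-formulas.

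**Corollary 3.3:** *Assume (H), and let $\mathcal A$ be any class of rational matrices of full column rank. If (1.2) restricted to $\mathcal A$ is solvable in time $T(L)\ge L$, with $T$ nondecreasing, then*

$$\rho(A)=O\bigl(\log T(\langle A\rangle^{O(1)})\bigr)\qquad\text{on }\mathcal A.$$

*In particular, the restricted problem is solvable*

*(a) in quasi-polynomial time if and only if $\rho(A)\le(\log\langle A\rangle)^{O(1)}$ on $\mathcal A$;*

*(b) in time $2^{L^{o(1)}}$ if and only if $\rho(A)\le\langle A\rangle^{o(1)}$ on $\mathcal A$.*

**Proof:** Let $\ell=\lfloor\rho(A)/\gamma\rfloor$. Combine the algorithm with Theorem 3.1(a), building $A$ and the advice into a circuit. This circuit decides $\ell$-formulas and has size $T(\langle A\rangle^{O(1)})^{O(1)}$. Hypothesis (H) gives the stated bound, and with it the necessity of both conditions. Their sufficiency is Corollary 2.1. ∎

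## 4. A reformulation of the bilevel problem with a given criterion matrix

We now prescribe $C$ and allow any polyhedron. Let

$$D(C)=\{u\in R^n\mid Cu\ge0\},\qquad q(C)=\dim D(C).$$

For the criteria (1.5), $q(C)=n_2$. Call $C$ *trivial* if $D(C)$ is a subspace or $\operatorname{rank}C\le1$. In these cases the efficient set is either $P$ or the optimal face of one linear function, and (1.2) reduces to linear programming.

The first proposition extends the polynomial result for fixed $n_2$ [5] to arbitrary criteria.

**Proposition 4.1:** *An instance of (1.2) of encoding length $L$ can be solved in time $(m+1)^{q(C)}L^{O(1)}$.*

**Proof:** Let $W=\operatorname{span}D(C)$. For a set $J$ of rows, consider the implication

$$u\in W,\quad Cu\ge0,\quad a_i^Tu\le0\ \ (i\in J)\quad\Longrightarrow\quad\mathbf 1^TCu\le0. \tag{4.1}$$

A point of $P$ is efficient exactly when (4.1) holds for its active rows. By Farkas' lemma and Carathéodory's theorem in $W$, it then holds for at most $q(C)$ of them. Test (4.1) for all $J$ of at most that size. Whenever it holds, maximize $d^Tx$ over the face on which $J$ is active. ∎

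Löhne [11] observed that one objective in Fülöp's reformulation can be saved by changing the ordering cone. The next proposition allows the whole criterion matrix to be prescribed.

**Proposition 4.2:** *Suppose that $D(C)$ is not a subspace. Consider a problem (1.3)-(1.4) with constraint polyhedron $P_0$, where*

$$c\ne0,\qquad n_1+1\le\operatorname{rank}C,\qquad n_1+n_2\le q(C).$$

*One can compute in polynomial time an injective linear map $\Phi:R^{n_1+n_2}\to R^n$ that takes the bilevel feasible set onto $E(\Phi(P_0),C)$.*

**Proof:** Change the follower's coordinates so that the follower's objective is $x_1^2$. Choose $\Lambda$ large enough for the following two properties.

- Every basic solution of $A_2^Ty=c$, $y\ge0$, satisfies $\|A_1^Ty\|_\infty\le\Lambda$.
- Every solvable system $z_1=1$, $(A_2z)_i\le0$ $(i\in J)$, has a solution with $\|z\|_\infty\le\Lambda$.

Let $v_0,\dots,v_{n_1}$ be the vertices of a simplex containing $[-\Lambda,\Lambda]^{n_1}$.

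Take $u_1$ in the relative interior of $D(C)$. Since $D(C)$ is not a subspace, $Cu_1\ne0$. Combinations of the rows of $C$ with strictly positive weights span its row space. Choose independent such combinations $w_0,\dots,w_{n_1}$, scaled so that $w_i^Tu_1=1$. Choose an $n\times n_1$ matrix $M$ with $w_i^TM=v_i^T$ for all $i$.

The vectors of $\operatorname{span}D(C)$ orthogonal to all $w_i$ form a space of dimension at least $q(C)-n_1-1\ge n_2-1$. Choose independent vectors $u_2,\dots,u_{n_2}$ in it, and put

$$\Phi(x^1,x^2)=Mx^1+x_1^2u_1+\varepsilon\sum_{j\ge2}x_j^2u_j,\qquad\varepsilon>0.$$

Then

$$w_i^T\Phi(x^1,x^2)=v_i^Tx^1+x_1^2. \tag{4.2}$$

Since the $v_i$ are affinely independent, $\Phi$ is injective.

Let $x$ be bilevel feasible, and let $y$ be a basic optimal solution of the follower's dual. By complementary slackness, $x$ maximizes $(A_1^Ty)^Tx^1+x_1^2$ over $P_0$. This function is a convex combination of the functions (4.2). Thus $\Phi(x)$ maximizes a strictly positive weighting of the criteria, and is efficient.

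If $x\in P_0$ is not bilevel feasible, the follower has a feasible direction $z$ with $z_1=1$ and $\|z\|_\infty\le\Lambda$. The vector $\Phi(0,z)$ lies in $\operatorname{span}D(C)$. For $\varepsilon$ small enough, it is so close to $u_1$ that $C\Phi(0,z)\ge0$ and $C\Phi(0,z)\ne0$. Hence $\Phi(x)$ is not efficient. ∎

To cover matrices of rank two, we need hard bilevel problems with one leader's variable and few follower's variables. We use the idea of [15] that the follower extracts the digits of the leader's variable, but with a large base.

We also use [15, Lemma 6]. For an integral constraint matrix $B$ and integral objectives $c_1,\dots,c_h$, lexicographic minimization has the same solutions as minimization of $\sum_j\Lambda^{h-j}c_j$, for every right-hand side. Here $\Lambda$ is any number at least $3\max_j\|c_j\|_1$ times the largest absolute subdeterminant of $B$.

**Proposition 4.3:** *Given a graph and $\kappa\ge2$, one can construct, in time polynomial in $\kappa$ and the size of the graph, a problem (1.3)-(1.4) with $n_1=1$, $n_2=2\kappa+1$ and $c\ne0$, whose optimal value is positive exactly when the graph has a clique of size $\kappa$.*

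**Proof:** Let the vertices be $0,\dots,N-1$, and put $I_a=[a/N,(a+1)/N]$. Let $\zeta$ be a continuous function mapping each $I_a$ affinely onto $[0,1]$, with alternating slopes $\pm N$. Let $\psi$ be a continuous function, affine on each $I_a$, whose slope increases by $2N$ at each breakpoint. Both $\psi$ and $\psi+\zeta$ are convex. Denote their affine pieces by $\psi_a$ and $\chi_a$, respectively.

The leader chooses $\tau_1\in[0,1]$ and maximizes $-\xi$. The follower minimizes $(u_1,v_1,\dots,u_\kappa,v_\kappa,\xi)$ lexicographically. Writing $\tau_{i+1}$ for $v_i-u_i$, the constraints are

$$u_i\ge\psi_a(\tau_i),\qquad v_i\ge\chi_a(\tau_i)\qquad\text{for all }i,a,$$

and

$$\xi\ge\psi_a(\tau_i)-u_i+\psi_{a'}(\tau_j)-u_j$$

for all $i<j$ and all equal or nonadjacent $a,a'$. By the quoted lemma, the follower's objectives can be replaced by one linear objective.

By induction, the follower's answer satisfies $u_i=\psi(\tau_i)$ and $\tau_{i+1}=\zeta(\tau_i)\in[0,1]$. The difference $\psi_a(\tau_i)-u_i$ is zero if $\tau_i\in I_a$, and negative otherwise. If the graph has no clique of size $\kappa$, then $\xi=0$ for every choice of the leader.

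If $a_1,\dots,a_\kappa$ form a clique, choose $\tau_\kappa$ in the interior of $I_{a_\kappa}$. Taking successive preimages under $\zeta$, we obtain a $\tau_1$ for which each $\tau_i$ is interior to $I_{a_i}$. Then $\xi<0$. ∎

The resulting dichotomy has the same form as Grohe's for homomorphism problems [9].

**Theorem 4.1:** *Let $\mathcal C$ be a recursively enumerable class of rational matrices, and assume FPT $\ne$ W[1]. Problem (1.2) restricted to $C\in\mathcal C$ is solvable in polynomial time if and only if $q(C)$ is bounded on the nontrivial members of $\mathcal C$.*

**Proof:** Sufficiency follows from Proposition 4.1. Suppose that $q(C)$ is unbounded on the nontrivial members. Given a graph and $\kappa$, enumerate $\mathcal C$ until a nontrivial $C$ with $q(C)\ge2\kappa+2$ appears. The time for this search and the size of $C$ depend only on $\kappa$.

Apply Propositions 4.3 and 4.2, and transfer the leader's objective by a left inverse of $\Phi$. A polynomial algorithm for the restricted problem would then decide the existence of a $\kappa$-clique in time $g(\kappa)N^{O(1)}$ for a computable function $g$. This implies FPT $=$ W[1]. ∎
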